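\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{braket}

\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\logdet}{\operatorname{logdet}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\title{A quantum algorithm for the log-determinant\\ without polynomial approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Luongo and Shao that the log-determinant of a normalized positive definite matrix with condition number $\kappa$ can be estimated to relative error $\epsilon$ with $\widetilde O(\alpha\kappa/\epsilon)$ queries to an $\alpha$-block-encoding. The original proof uses a bounded polynomial approximation of the logarithm, quantum singular value transformation, and amplitude estimation of a Hadamard test. The only quantum result that we quote is phase estimation. We show that the log-determinant is an affine function of the mean of $\tan(\theta/2)$, where $\theta$ is an eigenphase of a circuit making two queries, and we estimate this mean with the Grover operator of Kothari and O'Donnell. The query complexity is $O(\frac{\alpha\kappa}{\epsilon}\log\frac1\delta)$ for failure probability $\delta$, with no other logarithmic factor, and the block-encoding may be quadratically less accurate than before. The method also applies to the trace of the inverse, to spanning trees, and to effective resistances.
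\end{abstract}

\section{Introduction}

Many quantities in statistics, physics and graph theory depend on a matrix only through a sum over its eigenvalues. Examples are the logarithm of the normalizing constant of a Gaussian, the entropy of a quantum state, and the logarithm of the number of spanning trees of a graph.

\begin{definition}[Spectral sum]
If $A$ is Hermitian with eigenvalues $\lambda_1,\dots,\lambda_n$ and $f$ is a real function, the associated spectral sum is $\Tr[f(A)]=\sum_{j=1}^n f(\lambda_j)$.
\end{definition}

The standard classical method replaces $f$ by a polynomial and estimates the resulting trace with random vectors~\cite{HMS}. Luongo and Shao~\cite{LS} carried this plan over to quantum computers, and their principal result concerns $f=\ln$. Its proof needs a low-degree polynomial that is close to a rescaled logarithm on the spectrum and bounded on all of $[-1,1]$~\cite{GL,GSLW}. Quantum singular value transformation (QSVT) turns the polynomial into a circuit, and a robustness theorem for QSVT accounts for errors in the input~\cite{GSLW}. The trace is then extracted by amplitude estimation~\cite{BHMT} of a Hadamard test. Most of the work in that proof lies in the results it quotes.

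In this work we show that no polynomial is needed. We use instead the identity
\begin{equation}\label{eq:identity}
\int_0^{\pi/2}\frac{c\sin s}{1+c\cos s}\,ds=\Big[-\ln(1+c\cos s)\Big]_0^{\pi/2}=\ln(1+c),\qquad -1<c\le 1 .
\end{equation}

\subsection{Main results}

The input is a unitary $U$ whose top-left block is close to $A/\alpha$, and the eigenvalues of $A$ are at least $1/\kappa$.

\paragraph{Quantum algorithm for log-determinants.}

\begin{thm*}[Informal; see theorem~\ref{thm:main}]
With $O(\alpha\kappa/\epsilon)$ queries to $U$ one can estimate $\ln\det A$, with high probability, to absolute error $n\epsilon$. If $\|A\|\le 1/e$, the estimate has relative error $\epsilon$.
\end{thm*}

This contains the log-determinant theorem of~\cite{LS}, including its logarithmic factors and its tolerance for inexact block-encodings (remark~\ref{rem:compare}). The proof has two ingredients, both proved here.
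\begin{itemize}
\item If $\theta$ is the eigenphase of a unitary in a given state, then the mean of $\tan(\theta/2)$ can be estimated at a cost proportional to its \emph{second moment} (lemma~\ref{lem:tan}).
\item For one Grover iteration of $U$ followed by a phase shift $s$, this mean is exactly the integrand of eq.~\eqref{eq:identity}, with $1+c=2(\lambda/\alpha)^2$ for an eigenvalue $\lambda$ of the encoded matrix (lemma~\ref{lem:walk}).
\end{itemize}
Averaging over $s$ and $\lambda$ in superposition gives the log-determinant. The second moment is of order $\int_0^\infty ds/(s^2+(\alpha\kappa)^{-2})=O(\alpha\kappa)$.

\paragraph{Trace of the inverse and applications.} With a different circuit, lemma~\ref{lem:tan} gives $\Tr[A^{-1}]$ to relative error $\epsilon$ in $\widetilde O(\alpha\kappa/\epsilon)$ queries (theorem~\ref{thm:inverse}). Section~\ref{sec:graphs} recovers the two applications of the log-determinant given in~\cite{LS}. That paper has separate theorems on Schatten norms, graph entropy and triangles, which we do not treat.

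\subsection{Preliminaries and notation}

We write $\|\cdot\|$ for the Euclidean and operator norms. Factors $\log(\cdot)$ in complexity bounds and error tolerances are read as at least $1$, and $\widetilde O$ omits them. Weyl's inequality~\cite{HJ} says that the $j$-th largest singular values of matrices $X$ and $X'$ differ by at most $\|X-X'\|$. The same holds for the eigenvalues of Hermitian matrices. By the Chernoff bound, if an estimate lies in an interval with probability at least $4/5$, then the median of $O(\log(1/\delta))$ independent copies does so with probability at least $1-\delta$.

\begin{definition}[Eigenphase distribution]
Let $V=\sum_{\theta\in(-\pi,\pi]}e^{i\theta}P_\theta$ be the spectral decomposition of a unitary, and let $\phi$ be a unit vector. We write $\theta\sim(V,\phi)$ for the random variable that takes the value $\theta$ with probability $\|P_\theta\phi\|^2$. In particular $\E[e^{i\theta}]=\braket{\phi|V|\phi}$.
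\end{definition}

\section{Quantum algorithms for spectral sums}

\begin{definition}[Block-encoding~\cite{LC,GSLW}]
The \emph{block} of a unitary $U$ on $(\C^2)^{\otimes q}\otimes\C^n$ is $B=(\bra{0^q}\otimes I)U(\ket{0^q}\otimes I)$. We call $U$ an $(\alpha,q,\epsilon_1)$-encoding of $A$ if $\|A-\alpha B\|\le\epsilon_1$. A query is a use of $U$ or $U^\dagger$, possibly controlled.
\end{definition}

Throughout, $\Pi=\ket{0^q}\!\bra{0^q}\otimes I$ and $Z=2\Pi-I$. We use phase estimation in its textbook form.

\begin{thm}[Phase estimation~\cite{Kitaev,CEMM}]\label{thm:pe}
Let $W$ be a unitary with orthonormal eigenvectors $w_k$ and eigenvalues $e^{i\omega_k}$, and let $\gamma\in(0,1)$. There is a circuit with $O(1/\gamma)$ controlled uses of $W$ that, on input $w_k$, outputs a number within $\gamma$ of $\omega_k$ modulo $2\pi$ with probability at least $9/10$. On input $\sum_k\psi_kw_k$, its output is distributed as if the input were $w_k$ with probability $|\psi_k|^2$.
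\end{thm}

The next lemma takes the place of trace estimation. The operator $W$ and the vector $v$ in its proof come from the mean estimation algorithm of Kothari and O'Donnell~\cite{KO}. Tang~\cite{Tang} describes the spectrum of $W$ in terms of $\E[\tan(\theta/2)]$, and refining a mean by repeated recentering goes back to Grover~\cite{Grover}. These works compute the value of a random variable and convert it to a phase. For us it matters that the argument needs only the phases, so it applies to a unitary whose eigenvalues and eigenvectors are never computed.

\begin{lem}[Tangent estimation]\label{lem:tan}
Let $\eta>0$ and $\delta\in(0,1)$. Let $\phi$ be a known state, let $\theta\sim(V,\phi)$, and suppose that $\E[\tan^2(\theta/2)]\le M$ for a known $M\ge1$ (so $\Pr[\theta=\pi]=0$). Then $\mu=\E[\tan(\theta/2)]$ can be estimated to absolute error $\eta$, with probability at least $1-\delta$, with $O(\frac M\eta\log\frac1\delta)$ controlled uses of $V$.
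\end{lem}

\begin{proof}
Note that $|\mu|\le\sqrt M$. Suppose that we know a number $m\in[-\sqrt M,\sqrt M]$ with $|m-\mu|\le\Delta\le\sqrt M$. We show how to halve $\Delta$.

Let $p=1/(500M)$. Using a flag qubit, adjoin a unit vector $\phi^\perp$ orthogonal to the original space. Extend $V$ so that $\phi^\perp$ has eigenphase $-2\arctan\frac{pm}{1-p}$. With $P_\theta$ the spectral projectors of the extended $V$, define
\[
\psi=\sqrt p\,\phi+\sqrt{1-p}\,\phi^\perp,\qquad
W=(2\ket\psi\!\bra\psi-I)V,\qquad
Y=\sum_{\theta\ne\pi}\tan(\theta/2)P_\theta .
\]
The operator $Y$ is used only in the analysis. It satisfies
\[
\nu:=\braket{\psi|Y|\psi}=p(\mu-m),\qquad
\|Y\psi\|^2\le pM+\frac{p^2m^2}{1-p}\le 2pM=\frac1{250}.
\]
Let $v=\psi-iY\psi$. Since $e^{i\theta}(1-i\tan\frac\theta2)=1+i\tan\frac\theta2$, we have $Vv=\psi+iY\psi$, and so
\begin{equation}\label{eq:key}
Wv=2(1+i\nu)\psi-(\psi+iY\psi)=v+2i\nu\psi .
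\end{equation}
In an orthonormal eigenbasis of $W$, eq.~\eqref{eq:key} reads $(e^{i\omega_k}-1)v_k=2i\nu\psi_k$. Draw $k$ with probability $|\psi_k|^2$. Then $\E|v_k/\psi_k-1|^2\le\|v-\psi\|^2\le1/250$, so Markov's inequality gives $|v_k/\psi_k-1|\le1/5$ with probability at least $9/10$. In that case $|\psi_k/v_k-1|\le1/4$, and
\[
|\sin\omega_k-2\nu|\le|e^{i\omega_k}-1-2i\nu|=2|\nu|\,|\psi_k/v_k-1|\le p\Delta/2 .
\]
Run theorem~\ref{thm:pe} on $W$ and $\psi$ with $\gamma=p\Delta/2$, at cost $O(M/\Delta)$. With probability at least $4/5$ its output $\overline\omega$ satisfies $|\sin\overline\omega-2\nu|\le p\Delta$, which means that $m+\sin(\overline\omega)/(2p)$ is within $\Delta/2$ of $\mu$. The new value of $m$ is the median of several such estimates, clipped to $[-\sqrt M,\sqrt M]$.

Start from $m=0$ and $\Delta=\sqrt M$, and stop once $\Delta\le\eta$. The $r$-th round from the end starts with $\Delta>2^{r-1}\eta$, and we allow it failure probability $\delta/2^r$. The failure probabilities sum to at most $\delta$, and the cost is $\sum_{r\ge1}O\big(\frac{M}{2^r\eta}(r+\log\frac1\delta)\big)=O(\frac M\eta\log\frac1\delta)$.
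\end{proof}

\subsection{Log-determinant}

\begin{definition}[Log-determinant]
For a positive definite matrix $A$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, we put $\logdet(A)=\sum_{j=1}^n\ln\lambda_j$.
\end{definition}

\subsubsection{Applications and previous works}

Log-determinants are needed to train Gaussian processes~\cite{Zhao} and to include fermions in lattice field theory~\cite{FSU}. Classical estimators based on Chebyshev expansions take time at least linear in the number of nonzero entries~\cite{HMS}. For sparse matrices the dependence on $n$ can be made polylogarithmic, at a cost exponential in $\sqrt\kappa$~\cite{EHL}.

The most direct quantum algorithm samples eigenvalues by phase estimation and averages their logarithms~\cite{Zhao,GLM}. It does not reach the bound of~\cite{LS}: the cost in~\cite{GLM} grows as $\epsilon^{-3}$. The proofs we know of that reach $\epsilon^{-1}$ implement a polynomial approximation by QSVT. This includes the recent variant for pseudodeterminants of Thanos et al.~\cite{Thanos}, which encodes the logarithm in a success probability.

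Several ideas behind our proof are known. The product of two reflections used below is the usual quantum walk of a block-encoding~\cite{Szegedy,LC}. Eq.~\eqref{eq:identity} is a trigonometric form of the classical expression of the logarithm as an integral of resolvents~\cite{Higham}. Patel~\cite{Patel} uses resolvent integrals for log-determinants, together with polynomial approximations, to estimate trace distances. Paying for the squared norm of an auxiliary vector, here $Y\phi$, is the principle of the transducers of Belovs, Jeffery and Yolcu~\cite{BJY}, which Apers, Roland and Zhang~\cite{ARZ} combine with phase estimation to estimate effective resistances. What we add is the observation that the logarithm is a mean tangent of a two-query circuit with small second moment.

\subsubsection{Quantum algorithm}

For $s\in[0,\pi/2]$ define
\begin{equation}\label{eq:Vs}
V_s=e^{isZ}\,Z\,U^\dagger Z\,U .
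\end{equation}

\begin{lem}[Eigenphases of $V_s$]\label{lem:walk}
Let $u$ be a unit right singular vector of the block $B$ of $U$, with singular value $x>0$. Let $c=2x^2-1\in(-1,1]$ and $\theta\sim(V_s,\ket{0^q}\ket u)$. Then
\[
\E[\tan(\theta/2)]=\frac{c\sin s}{1+c\cos s},\qquad
\E[\tan^2(\theta/2)]\le\frac{2}{1+c\cos s}.
\]
\end{lem}

\begin{proof}
Put $a=\ket{0^q}\ket u$ and $R=U^\dagger ZU=R^\dagger$. Then $Za=a$ and $\Pi Ra=\ket{0^q}(2B^\dagger B-I)\ket u=ca$. From $V_s=(\cos s)ZR+i(\sin s)R$ we obtain
\[
(V_s+V_s^\dagger)a=(\cos s)(Z+I)Ra=2c(\cos s)\,a,\qquad \braket{a|V_s|a}=ce^{is}.
\]
The first equation says that $\cos\theta=c\cos s$ with probability one. The second gives $\E[\sin\theta]=c\sin s$. Now use $\tan\frac\theta2=\frac{\sin\theta}{1+\cos\theta}$ and $\tan^2\frac\theta2=\frac{1-\cos\theta}{1+\cos\theta}$.
\end{proof}

\begin{thm}[Estimating the log-determinant]\label{thm:main}
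Let $\epsilon,\delta\in(0,1)$. Let $A\in\C^{n\times n}$ be Hermitian with $A\succeq I/\kappa$, and let $U$ be an $(\alpha,q,\epsilon_1)$-encoding of $A$ with $\epsilon_1\le\epsilon/(4\kappa)$. Algorithm~\ref{alg:main} makes $O(\frac{\alpha\kappa}{\epsilon}\log\frac1\delta)$ queries and, with probability at least $1-\delta$, returns $L$ with
\[
|L-\logdet(A)|\le n\epsilon .
\]
If $\|A\|\le1/e$, the right-hand side is at most $\epsilon\,|\logdet(A)|$.
\end{thm}

\begin{algorithm}[ht]
\caption{Log-determinant by tangent estimation}\label{alg:main}
\begin{algorithmic}[1]
\Require The encoding $U$, and the numbers $\alpha,\kappa,\epsilon,\delta$.
\Ensure An estimate $L$ of $\logdet(A)$.
\State Let $K=2\alpha\kappa$, let $N$ be the least power of two with $N\ge4K^4/\epsilon$, and let $s_\ell=\frac{\pi\ell}{2N}$.
\State With $V_s$ as in eq.~\eqref{eq:Vs}, let
\[
V=\sum_{\ell=1}^N\ket\ell\!\bra\ell\otimes V_{s_\ell}\otimes I_n,\qquad
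\phi=\frac1{\sqrt{Nn}}\sum_{\ell=1}^N\sum_{j=1}^n\ket\ell\otimes\ket{0^q}\ket j\otimes\ket j .
\]
\State Run lemma~\ref{lem:tan} on $(V,\phi)$ with $M=8K$, $\eta=\epsilon/3$ and failure probability $\delta$, obtaining $\overline\mu$.
\State \Return $L=n\big(\frac\pi4\overline\mu+\ln\frac{\alpha}{\sqrt2}\big)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}
Let $1\ge x_1\ge\dots\ge x_n$ be the singular values of $B$, with orthonormal right singular vectors $u_j$, and put $c_j=2x_j^2-1$. Weyl's inequality gives $|\alpha x_j-\lambda_j|\le\epsilon_1\le\epsilon\lambda_j/4$. Hence $x_j\ge1/K$, so $K\ge 1$, and
\begin{equation}\label{eq:weyl}
|\ln(\alpha x_j)-\ln\lambda_j|\le\epsilon/3 .
\end{equation}
We have $\sum_j\ket j\ket j=\sum_j\ket{u_j}\ket{u_j^*}$, where $*$ is complex conjugation. The unitary $V$ preserves the mutually orthogonal subspaces with $\ket\ell$ in the first register and $\ket{u_j^*}$ in the last. So $\theta\sim(V,\phi)$ is obtained by drawing $\ell$ and $j$ uniformly and then drawing $\theta\sim(V_{s_\ell},\ket{0^q}\ket{u_j})$, to which lemma~\ref{lem:walk} applies.

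\emph{Second moment.} For $s\in[0,\pi/2]$, the denominator $1+c_j\cos s=(1-\cos s)+2x_j^2\cos s$ is a convex combination of $1$ and $2x_j^2$, so it is at least $K^{-2}$. It is also at least $1-\cos s\ge s^2/3$. Therefore it is at least $(s^2+K^{-2})/4$, and comparing a decreasing sum with an integral gives
\[
\E[\tan^2(\theta/2)]\le\frac1N\sum_{\ell=1}^N\frac{8}{s_\ell^2+K^{-2}}\le\frac2\pi\int_0^\infty\frac{8\,ds}{s^2+K^{-2}}=8K .
\]
So lemma~\ref{lem:tan} applies with $M=8K$. Each use of $V$ takes two queries, since only the factor $e^{is_\ell Z}$ depends on $\ell$. This proves the query bound.

\emph{Mean.} Let $f_j(s)=\frac{c_j\sin s}{1+c_j\cos s}$, so that $\mu=\E[\tan(\theta/2)]=\frac1{nN}\sum_{j,\ell}f_j(s_\ell)$. By eq.~\eqref{eq:identity}, the integral of $f_j$ over $[0,\pi/2]$ is $\ln(2x_j^2)$. Since $|f_j'(s)|=\frac{|c_j\cos s+c_j^2|}{(1+c_j\cos s)^2}\le2K^4$, the Riemann sum $\frac{\pi}{2N}\sum_\ell f_j(s_\ell)$ differs from this integral by at most $\frac{\pi^2K^4}{4N}\le\frac{2\epsilon}3$. Averaging over $j$ and dividing by two,
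\begin{equation}\label{eq:riemann}
\Big|\frac\pi4\mu-\frac1n\sum_{j=1}^n\ln(\sqrt2\,x_j)\Big|\le\frac\epsilon3 .
\end{equation}
With probability at least $1-\delta$ we have $|\overline\mu-\mu|\le\epsilon/3$. Together with eqs.~\eqref{eq:weyl} and~\eqref{eq:riemann}, this gives $|L-\logdet(A)|\le n\epsilon$. Finally, if $\|A\|\le1/e$ then every $\ln\lambda_j$ is at most $-1$, so $n\le|\logdet(A)|$.
\end{proof}

The rest of the circuit is explicit and small. When $n$ is a power of two, $\phi$ is prepared by Hadamard and CNOT gates, and the phase shift takes one controlled rotation for each bit of $\ell$. There are thus $O(q+\log n+\log(\alpha\kappa/\epsilon))$ one- and two-qubit gates per query.

\begin{remark}[Optimality]\label{rem:opt}
For absolute error $n\epsilon$ and $\delta=1/3$, the query bound is optimal. Take $\epsilon\le1/6$ and $\alpha\kappa\ge4$, and encode $I/\kappa$ and $e^{3\epsilon}I/\kappa$ by rotations of one ancilla qubit. The log-determinants differ by $3n\epsilon$, while the unitaries differ by $O(\epsilon/(\alpha\kappa))$ in norm. After $T$ queries the final states differ by $O(T\epsilon/(\alpha\kappa))$, by the hybrid argument~\cite{BBBV}. Hence $T=\Omega(\alpha\kappa/\epsilon)$.
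\end{remark}

\begin{remark}[Comparison with the original statement]\label{rem:compare}
The theorem of~\cite{LS} assumes $\epsilon<1/6$, $\|A\|<1/e$ and
\[
\epsilon_1\le\frac{\epsilon^2}{\alpha\,[64\kappa\log(\alpha\kappa)\log(\log(\alpha\kappa)/\epsilon)]^2},
\]
and obtains relative error $\epsilon$ with $O\big(\frac{\alpha\kappa}\epsilon\log\frac{\log(\alpha\kappa)}{\epsilon}\log\frac1\delta\big)$ queries. Its proof takes the spectrum of $A/\alpha$ to lie in $[1/(\alpha\kappa),1]$. This is our hypothesis $A\succeq I/\kappa$, and it makes the displayed tolerance smaller than $\epsilon/(4\kappa)$. So theorem~\ref{thm:main} has weaker hypotheses and a smaller query bound.

If $\kappa$ denotes the ratio $\lambda_1/\lambda_n$, apply theorem~\ref{thm:main} with $\kappa/\|A\|$ in its place. This changes only constants once $A$ is rescaled to have norm close to $1/e$, as in~\cite{LS}. No proof can avoid such a normalization. The matrices $tI$ and $t^2I$ both have ratio $1$, their log-determinants differ by a factor of two, and for fixed $\alpha$ the argument of remark~\ref{rem:opt} shows that telling them apart takes $\Omega(1/t)$ queries.
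\end{remark}

\subsection{Matrix inverse}

We now take $f(x)=1/x$. Nothing in this subsection is needed for theorem~\ref{thm:main}.

\subsubsection{Applications and previous works}

The trace of the inverse appears in cross-validation and in uncertainty quantification. Luongo and Shao~\cite{LS} estimate it with $\widetilde O(\alpha^2\kappa^2/\epsilon)$ queries, by QSVT with a polynomial close to $1/x$. A linear dependence on $\kappa$ for quantities of this kind is usually obtained by variable-time amplitude estimation~\cite{CGJ}. Lemma~\ref{lem:tan} gives it directly.

\subsubsection{Quantum algorithm}

\begin{thm}[Estimating the trace of the inverse]\label{thm:inverse}
For $A,U,\epsilon,\delta$ as in theorem~\ref{thm:main}, one can estimate $\Tr[A^{-1}]$ to relative error $\epsilon$, with probability at least $1-\delta$, with
$O\big(\frac{\alpha\kappa}{\epsilon}\log\frac1\delta+\alpha\kappa\log(\alpha\kappa)\log\frac{\log(\alpha\kappa)}\delta\big)$ queries.
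\end{thm}

\begin{proof}
The Hermitian unitary $H=\ket+\!\bra-\otimes U+\ket-\!\bra+\otimes U^\dagger$ has block $(B+B^\dagger)/2$, so it is an $(\alpha,q+1,\epsilon_1)$-encoding of $A$. Let $x_j$ and $u_j$ be the eigenvalues and eigenvectors of this block, and let $K=2\alpha\kappa$. By Weyl's inequality $x_j\in[1/K,1]$, and $1/(\alpha x_j)$ approximates $1/\lambda_j$ to relative error $\epsilon/3$.

Let $V=iZH$, with $Z$ now defined on $q+1$ ancillas. For $a=\ket{0^{q+1}}\ket{u_j}$ we have $(V-V^\dagger)a=i(Z+I)Ha=2ix_ja$ and $\braket{a|V|a}=ix_j$. So $\theta\sim(V,a)$ satisfies $\sin\theta=x_j$ and $\E[\cos\theta]=0$. Hence $\tan\frac\theta2=\frac{1-\cos\theta}{\sin\theta}$ has mean $1/x_j$, and its square is at most $4K/x_j$. Using the maximally entangled state as before, we get mean $\mu=\frac1n\sum_j1/x_j\in[1,K]$ and second moment at most $4K\mu$.

Given $b\ge\mu$, initially $b=K$, run lemma~\ref{lem:tan} with $M=4Kb$ and $\eta=b/8$. If the estimate is at most $3b/8$, then $\mu\le b/2$, so we halve $b$ and repeat. Otherwise $b/4<\mu\le b$, and a last run with $\eta=\epsilon b/8$ gives an estimate $\overline\mu$ with relative error $\epsilon/2$. Then $n\overline\mu/\alpha$ estimates $\Tr[A^{-1}]$ to relative error $(1+\frac\epsilon2)(1+\frac\epsilon3)-1\le\epsilon$. If all estimates are correct, there are at most $1+\log_2K$ preliminary runs, and we abort beyond that. Give each of them failure probability $\delta/(2+2\log_2K)$, and give the last run $\delta/2$. Adding the costs yields the stated bound.
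\end{proof}

\section{Applications in spectral graph theory}\label{sec:graphs}

Let $G$ be a connected graph on $n\ge3$ vertices with Laplacian $\mathcal L$. For distinct vertices $y,z$, let $\mathcal L(y)$ and $\mathcal L(y,z)$ be obtained by deleting the corresponding rows and columns. By Kirchhoff's theorem, $G$ has $t(G)=\det\mathcal L(y)$ spanning trees. The effective resistance between $y$ and $z$ is $R_{y,z}=\det\mathcal L(y,z)/\det\mathcal L(y)$~\cite{BGX}. The two reductions below are those of~\cite{LS}.

\begin{cor}[Spanning trees and effective resistance]
Let $\epsilon,\delta\in(0,1)$ and $\mathcal L(y)\succeq I/\kappa$. From an $(\alpha,q,0)$-encoding of $\mathcal L(y)$ one can estimate $t(G)$ to relative error $\epsilon$, with probability at least $1-\delta$, with $O(\frac{n\alpha\kappa}\epsilon\log\frac1\delta)$ queries. Given also such an encoding of $\mathcal L(y,z)$, the same holds for $R_{y,z}$.
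\end{cor}

\begin{proof}
As a principal submatrix of $\mathcal L(y)$, the matrix $\mathcal L(y,z)$ is also at least $I/\kappa$. Theorem~\ref{thm:main} with parameters $\epsilon/(4n)$ and $\delta/2$ gives each log-determinant to absolute error $\epsilon/4$. This determines $\ln t(G)$ and $\ln R_{y,z}$ to within $\epsilon/2$. Exponentiate, and use $|e^h-1|\le2|h|$ for $|h|\le1$.
\end{proof}

\section{Conclusions and future works}

The log-determinant theorem follows from phase estimation, the vector identity~\eqref{eq:key} and the integral~\eqref{eq:identity}. The singularity of the logarithm, which makes polynomial approximation delicate, is supplied by the pole of the tangent. Inexact inputs need only Weyl's inequality, because the algorithm estimates $\ln|\det B|$ for whatever block $B$ it is given.

Our lower bound concerns absolute error, and we have not determined the exact complexity for relative error. It would also be interesting to know which other spectral sums, such as entropies and Schatten norms, can be estimated optimally by choosing the phase shift $s$ from a non-uniform distribution.

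\begin{thebibliography}{99}

\bibitem{ARZ} S.~Apers, J.~Roland, and Y.~Zhang. Elfs, transducers and quantum walks. arXiv:2605.30013, 2026.

\bibitem{BGX} R.~B. Bapat, I.~Gutman, and W.~Xiao. A simple method for computing resistance distance. \emph{Zeitschrift f\"ur Naturforschung A}, 58:494--498, 2003.

\bibitem{BJY} A.~Belovs, S.~Jeffery, and D.~Yolcu. Taming quantum time complexity. \emph{Quantum}, 8:1444, 2024.

\bibitem{BBBV} C.~H. Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM Journal on Computing}, 26(5):1510--1523, 1997.

\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemporary Mathematics}, 305:53--74, 2002.

\bibitem{CGJ} S.~Chakraborty, A.~Gily\'en, and S.~Jeffery. The power of block-encoded matrix powers: improved regression techniques via faster Hamiltonian simulation. In \emph{ICALP}, 2019.

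\bibitem{CEMM} R.~Cleve, A.~Ekert, C.~Macchiavello, and M.~Mosca. Quantum algorithms revisited. \emph{Proceedings of the Royal Society A}, 454:339--354, 1998.

\bibitem{EHL} R.~Edenhofer, A.~Hasegawa, and F.~Le~Gall. Dequantization and hardness of spectral sum estimation. arXiv:2509.20183, 2025.

\bibitem{FSU} G.~T. Fleming, P.~Shyamsundar, and J.~Unmuth-Yockey. Fermion determinants on a quantum computer. arXiv:2407.13080, 2024.

\bibitem{GL} A.~Gily\'en and T.~Li. Distributional property testing in a quantum world. In \emph{ITCS}, 2020.

\bibitem{GSLW} A.~Gily\'en, Y.~Su, G.~H. Low, and N.~Wiebe. Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics. In \emph{STOC}, 2019.

\bibitem{GLM} V.~Giovannetti, S.~Lloyd, and L.~Maccone. A quantum algorithm for estimating the determinant. arXiv:2504.11049, 2025.

\bibitem{Grover} L.~K. Grover. A framework for fast quantum mechanical algorithms. In \emph{STOC}, 1998. arXiv:quant-ph/9711043.

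\bibitem{HMS} I.~Han, D.~Malioutov, and J.~Shin. Large-scale log-determinant computation through stochastic Chebyshev expansions. In \emph{ICML}, 2015.

\bibitem{Higham} N.~J. Higham. \emph{Functions of Matrices: Theory and Computation}. SIAM, 2008.

\bibitem{HJ} R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}. Cambridge University Press, second edition, 2012.

\bibitem{Kitaev} A.~Yu. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.

\bibitem{KO} R.~Kothari and R.~O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. In \emph{SODA}, 2023. arXiv:2208.07544.

\bibitem{LC} G.~H. Low and I.~L. Chuang. Hamiltonian simulation by qubitization. \emph{Quantum}, 3:163, 2019.

\bibitem{LS} A.~Luongo and C.~Shao. Quantum algorithms for spectral sums. arXiv:2011.06475, 2020. Conference version in \emph{AAAI}, 2026.

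\bibitem{Patel} D.~Patel. Optimal quantum algorithms for estimating trace distance and related distinguishability measures. arXiv:2612.00833, 2026.

\bibitem{Szegedy} M.~Szegedy. Quantum speed-up of Markov chain based algorithms. In \emph{FOCS}, 2004.

\bibitem{Tang} L.~Tang. More-efficient quantum multivariate mean value estimator from generalized Grover operator. arXiv:2504.06940, 2025.

\bibitem{Thanos} D.~Thanos, C.~Leditto, A.~Wesolowski, A.-I. Lefterovici, and M.~Yaghubi Rad. Quantum log-determinant methods for torsion-sensitive topological data analysis. arXiv:2609.40216, 2026.

\bibitem{Zhao} Z.~Zhao, J.~K. Fitzsimons, M.~A. Osborne, S.~J. Roberts, and J.~F. Fitzsimons. Quantum algorithms for training Gaussian processes. \emph{Physical Review A}, 100:012304, 2019.

\end{thebibliography}

\end{document}
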